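# Is There Anything Beyond Low Rank? LoRA Compared with Every Parameter-Efficient Fine-Tuning Method

Claude

*Autonomous unpublished manuscript*

## Abstract

When LoRA falls short of Full Fine-Tuning (FFT), it is natural to hope that a better Parameter-Efficient Fine-Tuning (PEFT) method would close the gap. We prove that, in a broad model of fine-tuning, no method does much better. The network is arbitrary and is not linearized. Tasks differ by Gaussian weight changes of any size in any number of layers, and the inputs to each adapted matrix are spread over $D$ dimensions. If any method reaches error $\varepsilon$ with $p$ task-specific bits, then LoRA of rank $O(1+p/D)$ in each adapted matrix reaches error $(2+\eta)\varepsilon$, up to a polynomially small additive term. For fixed depth and sequence length, this holds for $p$ up to $D^2$ divided by a polylogarithm. The factor 2 and the order of the rank are both optimal. As consequences, low intrinsic dimension implies low rank, and FFT on $n$ examples can be matched within a constant factor at rank $O(1+n/D)$.

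## 1 Introduction

PEFT adapts a frozen model through a small number of trainable parameters. Its best-known form, LoRA [2], adds a low-rank matrix to each adapted weight. LoRA was motivated by the finding that fine-tuning has low intrinsic dimension [3, 4], from which its authors hypothesized that the update has low rank. The implication is not automatic: a diagonal update has few parameters and full rank.

Liu et al. [1] compare PEFT with FFT by writing every PEFT method as $\theta_0+g(\Phi)$, for a map $g$ defined on a low-dimensional space. They observe that the image of $g$ has measure zero. In their experiments, PEFT trails FFT on complex tasks, extra LoRA rank helps little, and FFT overtakes LoRA as data grows. They leave open both hybrid methods and a definition of task complexity.

Their formulation raises a question that neither dimension counting nor experiments can settle. **Is the gap to FFT a defect of the maps $g$ that have been tried, or would it remain for every $g$?** An answer has to cover nonlinear maps designed for the particular network and task population.

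We answer this question for Gaussian task populations with spread layer inputs. Our contributions are:

- We prove that, on each such network, LoRA of rank $O(1+p/D)$ competes with every $p$-bit method. The loss in error is a factor $2+\eta$, which does not grow with depth.
- We deduce that low intrinsic dimension implies low rank. The rank that LoRA needs therefore measures task complexity for all PEFT methods at once.
- We show that, with $n$ labeled examples, rank beyond $O(1+n/D)$ improves the best attainable error by at most a constant factor.
- We show that the factor 2 and the order of the rank are optimal, and that the conclusion can fail if either structural assumption is removed.

## 2 Overview of the Fine-Tuning Model

We write $|\cdot|$ for Euclidean and Frobenius norms. The input $x$ has an arbitrary distribution. Models are elements of the Hilbert space $\mathcal H$ of $\mathbb R^m$-valued functions with $\|f\|^2=\mathbb E_x|f(x)|^2<\infty$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

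**Networks and tasks.** The network has $N$ adapted matrices. The matrix $W_i$ is applied once, to a matrix $h_i$ of $T$ token representations computed from $x$ and the outputs of the earlier matrices. Everything else is frozen and arbitrary. A task is given by the weights

$$W_i=\bar W_i+S_iG_iS_i',\qquad i=1,\dots,N.$$

Here $\bar W_i,S_i,S_i'$ are fixed, and the $G_i\in\mathbb R^{s\times d}$ have independent standard Gaussian entries. The factors $S_i,S_i'$ set the size and covariance of the variation between tasks.

Let $\varphi_i\in\mathbb R^{d\times T}$ have orthonormal columns whose span contains the columns of $S_i'h_i$. The network sees $G_i$ only through $G_i\varphi_i$, so it has the form

$$f_G(x)=F(x,z_1,\dots,z_N),\qquad z_i=G_i\varphi_i,\qquad \varphi_i=\varphi_i(x,z_1,\dots,z_{i-1}).\tag{1}$$

We use nothing else about the architecture. The form (1) includes attention, normalization and residual connections.

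**Full fine-tuning.** The base model $f_{G^0}$ and the target $f_G$ are independent draws from the task population. FFT can represent the target exactly, so we measure error as mean squared distance to $f_G$. If the pretrained weights are $\bar W$, then $G^0$ is a task-independent offset that is merged into them once.

**Parameter-efficient fine-tuning.** A method that stores $p$ task-specific bits selects one of at most $2^p$ models. Its error is therefore at least

$$\mathrm{peft}(p)=\inf_{\mathcal C\subset\mathcal H,\ \#\mathcal C\le2^p}\ \mathbb E\min_{g\in\mathcal C}\|f_G-g\|^2 .$$

This remains true if the method depends on the base model or on a random seed, since both are independent of $G$. The definition covers adapters, prompts, sparse updates and hybrids. It also allows any frozen decoder and unlimited computation.

**Low-rank adaptation.** The error of LoRA is

$$\mathrm{lora}(r)=\mathbb E\inf_{\operatorname{rank}\Delta_i\le r\ \text{for all } i}\|f_G-f_{G^0+\Delta}\|^2 .$$

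The corresponding weight updates $S_i\Delta_iS_i'$ have rank at most $r$.

**Assumptions.** Call a random $\varphi\in\mathbb R^{d\times T}$ with orthonormal columns *$D$-spread* if

$$\mathbb E\cosh\langle u,\varphi\rangle\le e^{|u|^2/(2D)}\qquad\text{for all }u\in\mathbb R^{d\times T}.$$

Thus $D$ is an effective dimension. For $T=1$, the uniform distributions on the unit sphere and on $\{\pm d^{-1/2}\}^d$ are $d$-spread.

Fix $D,L>0$ and a tolerance $\delta>0$, and put

$$\Lambda=\max\{3,\ D,\ (16NsL^2/\delta)^2\},\qquad \ell=\ln\Lambda .$$

- **(A1)** The map $G\mapsto f_G(x)$ is locally Lipschitz, $\mathbb E|f_G(x)|^2<\infty$, and $\mathbb E|\nabla_Gf_G(x)|^4\le L^4$.
- **(A2)** For each $i$, with probability at least $1-\Lambda^{-3}$ over $G_1,\dots,G_{i-1}$, the frame $\varphi_i$ is $D$-spread as a function of $x$.

The gradient bound $L$ enters our estimates only through $\ell$. The network may therefore be very far from its linearization.

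## 3 Theory

Theorem 1 compares LoRA with all methods of a given size. Theorems 2 and 3 restate the comparison in terms of real parameters and labeled examples. Theorem 4 shows what cannot be improved. Theorems 1–3 assume (A1) and (A2).

**Theorem 1** *(Optimality of LoRA Among All PEFT Methods).* There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1$ and $p\ge0$, and let the integer $r\ge1$ satisfy

$$\frac{C_0\,p}{\eta D}\ \le\ r\ \le\ \frac{\eta D}{C_0\,NT\ell^3}.\tag{2}$$

Then (proof in Appendices B.1–B.4)

$$\mathrm{lora}(r)\le(2+\eta)\,\mathrm{peft}(p)+2\delta .$$

Consider fixed $N,T,\eta$, with $s=O(d)$ and $D\asymp d$. At the smallest rank allowed by (2), LoRA has $O(p+d)$ real parameters. If $L$ and $1/\delta$ are polynomial in $d$, the theorem covers budgets up to order $d^2/\log^3d$. Since $\mathrm{lora}(d)=0$, all larger budgets are covered at the price of a factor $O(\log^3 d)$ in the rank.

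The theorem also turns any failure of LoRA into a lower bound for all methods. Suppose that $r$ obeys the upper bound in (2) with $\eta=1$, and that $\mathrm{lora}(r)>3\varepsilon+2\delta$. Then every method with error at most $\varepsilon$ stores more than $rD/C_0$ bits.

**Theorem 2** *(Low Intrinsic Dimension Implies Low Rank).* Suppose that a method with parameters $\Phi\in[-B,B]^q$ has error $\varepsilon$, and that its model is a $B$-Lipschitz function of $\Phi$ with values in $\mathcal H$. If (2) holds with $\eta=1$ and $p=Cq\log(2+Bq/\delta)$, then (proof in Appendix B.5)

$$\mathrm{lora}(r)\le6\varepsilon+8\delta .$$

This applies to nonlinear reparameterizations $\theta_0+g(\Phi)$ as in [1]. Some regularity is necessary, because a space-filling curve reaches every weight with one parameter.

**Theorem 3** *(Critical Rank for a Given Number of Examples).* Consider any learning algorithm, for instance FFT. It receives $n$ inputs drawn independently of the task, with task-dependent labels from $M$ classes, and returns a model with error $\varepsilon$. Suppose (2) holds with $\eta=1$ and $p=n\log_2M$. Then a rank-$r$ LoRA, obtained from that model without further labels, has error at most $14\varepsilon+5\delta$ (proof in Appendix B.5).

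Within the range (2), FFT can thus beat the best rank-$r$ learner by more than a constant factor only once $n\log M\gtrsim rD$. This gives one threshold for two effects reported in [1]: the saturation in rank and the late advantage of FFT.

**Theorem 4** *(Sharpness).* Let $d$ be large. The following examples exist (proof in Appendix B.6).

1. *Constant and rank.* For each $s\le d$, there is a model with $N=T=L=1$ and $D=d$ such that $\mathrm{peft}(0)\le1$, $\mathrm{peft}(Csd)\le1/10$, and $\mathrm{lora}(r)\ge2-Cr/s$.
2. *Inputs.* If (A2) is weakened to $\mathbb E\varphi\varphi^\top=I/d$, then $\mathrm{peft}(Cd)\le1/10$ and $\mathrm{lora}(c\sqrt d)\ge1$ can hold together.
3. *Tasks.* If $G$ is instead a diagonal Gaussian matrix, then $\mathrm{peft}(Cd)\le1/10$ and $\mathrm{lora}(cd)\ge1$ can hold together, with $D=d$.
4. *Number of matrices.* For each $N$, there is a model with $D=d$ and $\mathrm{peft}(Cd)\le1/10$ in which updates of total rank at most $c\sqrt N$ have error at least 1.

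By part 1, neither the factor 2 nor the order $p/D$ can be lowered. By part 4, the rank bound for each matrix cannot be replaced by the same bound on the sum of the ranks.

**Idea of the proof.** We erase the task's weights gradually, starting from the last matrix. At each moment we erase along $r$ output directions, scaled so that the current smoothed network is equally sensitive to all of them. We leave a matrix once fewer than $r$ directions survive. LoRA copies what survives.

Run backwards, the erasure is a martingale in $\mathcal H$. Because the inputs are spread, almost all of the variance of each increment is distributed over about $rD$ orthogonal directions. A description with $p\ll rD$ bits captures almost none of such a martingale.

## 4 Examples

### 4.1 A deep network that satisfies the assumptions

Let $h_1=x$ be uniform on the sphere of radius $\sqrt d$, and let

$$h_{i+1}=\tanh(W_ih_i),\qquad W_i=\bar W_i+\sigma G_i/\sqrt d\in\mathbb R^{d\times d},\qquad\|\bar W_i\|_{\rm op}\le K .$$

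The output is any 1-Lipschitz function of $h_{N+1}$. Fix $N$, $K$ and $\sigma>0$, and let the constants in this subsection depend on them. The chain rule gives (A1) with $L$ polynomial in $d$.

For (A2), take $\varphi_i=h_i/|h_i|$. Given $h_i$ with $|h_i|\ge c\sqrt d$, the coordinates of $W_ih_i$ are independent Gaussians with variance bounded below. Hence $|h_{i+1}|\ge c'\sqrt d$ except with probability $e^{-c'd}$. Induction and Markov's inequality show that, outside a set of weights of probability $e^{-cd}$,

$$\mathbb P_x(|h_i|<c\sqrt d)\le e^{-cd}\quad\text{and}\quad\|G_i\|_{\rm op}\le3\sqrt d\qquad\text{for all }i.$$

For such weights, $h_i$ is an odd $C$-Lipschitz function of $x$. Concentration on the sphere [20] gives $\mathbb P_x(|\langle u,\varphi_i\rangle|>t)\le3e^{-cdt^2}$ for unit $u$ and $0\le t\le1$. Bounding even moments shows that $\varphi_i$ is $cd$-spread. For large $d$ and any inverse-polynomial $\delta$, Theorem 1 therefore applies with $D\asymp d$.

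### 4.2 Linearization selects the wrong directions

Let $N=T=1$, let $x$ be uniform on the unit sphere, and put $z=Gx$. For a small $a>0$, consider

$$f_G(x)=\cos z^{(1)}+\frac a{\sqrt s}\sum_{j=2}^s\cos\big(\omega z^{(j)}\big),\qquad\omega=2\sqrt s/a .$$

The matrix $\mathbb E[\nabla_zf\,\nabla_zf^\top]$ is diagonal, and its first diagonal entry is the smallest. Copying the target along its top $r<s$ eigenvectors leaves error at least $2\operatorname{Var}(\cos z^{(1)})$. Copying only the first row leaves error at most $2a^2$. Our construction avoids this failure by recomputing the gradient covariance as the network is smoothed.

## 5 Related Work

**Parameter-efficient fine-tuning.** Zeng and Lee [5] bound the rank needed to represent a given target network. Jang, Lee and Ryu [6] show that rank of order $\sqrt n$ suffices to minimize the training loss on $n$ examples in the linearized regime. Theorem 3 has different hypotheses: it concerns population error in nonlinear networks, and gives rank of order $n/D$.

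More recent work gives sample complexity bounds within the class of low-rank updates [7], rank–error bounds for an attention head [8], Fisher-based rank bounds [9], and structural comparisons of PEFT parameterizations [10]. Measuring adapters in bits follows [11, 12], and [12] treats the frozen model as side information in a coding problem. We know of no earlier theorem that compares LoRA with all adapters of a given size on a general nonlinear network.

**Information bounds and dimension reduction.** Rate–distortion arguments give lower bounds on Bayes risk [13, 14]. Theorem 1 bounds the distortion of every model satisfying our assumptions by a low-rank approximation error. Gradient-based dimension reduction [15] bounds such approximation errors from above through the Poincaré inequality, which can be very loose, as in Section 4.2. Combining input concentration with a union bound over models is the approach of Bubeck and Sellke [16].

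Our erasure schedule draws on the walk of Lovett and Meka [17], which continues until few free directions remain. Revealing a Gaussian with a controlled covariance comes from Eldan's stochastic localization [18].

## Conclusion

For Gaussian task populations with spread layer inputs, a gap between LoRA and FFT persists, up to a factor of about 2, for every PEFT method with a corresponding budget. For fixed depth and sequence length, a substantially better method must exploit something outside this model, such as sparse task variation or concentrated activations.

## Appendix A: Limitations

The results concern mean squared error over a Gaussian task population. They do not address worst-case attacks. They show that a good LoRA exists, but not that gradient descent finds it. Condition (2) requires the effective dimension to be large compared with $NTr$, which excludes long contexts at current model widths. We have not optimized constants or tested (A2) on language models.

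## Appendix B: Proofs

We use four standard facts. Below, $a=\sum_ja_j$ is the decomposition by Hermite degree of a vector-valued function of a standard Gaussian vector.

- **(F1) Hypercontractivity** [19]. For $0<\varrho\le1$, we have $\sum_j\varrho^j\|a_j\|_{L^2}^2\le\|a\|_{L^{1+\varrho}}^2$. The vector case follows from the scalar case because the Ornstein–Uhlenbeck operator is an averaging operator.
- **(F2) Correlation by degree** [19]. Let $Z,Z'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm $\rho$. Then $|\mathbb E\langle a_j(Z),a_j'(Z')\rangle|\le\rho^j\|a_j\|_{L^2}\|a_j'\|_{L^2}$.
- **(F3) Clark–Ocone formula** [21]. Let $Y=y+\int_0^\tau R(t)\,dB(t)$, with $y,R$ deterministic and $B$ a Brownian motion. Let $\psi$ be locally Lipschitz, with $\psi(Y)$ and its derivative along the support of $Y$ square-integrable. Then $\psi(Y)=\mathbb E\psi(Y)+\int_0^\tau\langle\mathbb E[\nabla\psi(Y)\mid\mathcal F_t],R(t)\,dB(t)\rangle$.
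- **(F4) Nets** [20]. The unit sphere of a $k$-dimensional Euclidean space has an $\epsilon$-net of size at most $(1+2/\epsilon)^k$. The supremum of a seminorm on the sphere is at most twice its maximum on a $1/2$-net. The norm of a bilinear form is at most twice its maximum on a pair of $1/4$-nets.

Put $\beta_0=T\ell^3/D$ and $\beta=Nr\beta_0$. Condition (2) gives $\beta\le\eta/C_0$, so we may assume $\beta_0\le\beta\le1/72$.

### B.1 Averaging over Spread Inputs

**Lemma 1.** Let $\varphi=\varphi(x)$ be $D$-spread, and let $G$ be an independent standard Gaussian $s\times d$ matrix. Let $a(x,z)$ be vector-valued with $|a|\le\Lambda$. Then

$$\mathbb E_G\big|\mathbb E_xa(x,G\varphi)-\mathbb E_{x,G}\,a(x,G\varphi)\big|^2\le C\beta_0\big(1+\mathbb E_{x,G}|a(x,G\varphi)|\big)^2 .$$

*Proof.* For fixed $x$, the matrix $Z=G\varphi$ is standard Gaussian. Put $w(x)=1+\mathbb E_Z|a(x,Z)|\le2\Lambda$ and $\bar w=\mathbb E_xw$. Since $\Lambda^{1/\ell}=e$, we have $\mathbb E_Z|a|^{1+1/\ell}\le ew$. By (F1),

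$$\sum_j\ell^{-j}\|a_j(x,\cdot)\|_{L^2}^2\le e^2w(x)^2.\tag{3}$$

Let $\rho^2=72T\ell/D$, so that $\rho\ell\le1$. Spreadness gives $\mathbb P(|\langle u,\varphi\rangle|>t)\le2e^{-Dt^2/2}$ for $|u|=1$. For any fixed $\psi$ with at most $T$ orthonormal columns, (F4) then yields

$$\mathbb P_x(\|\varphi^\top\psi\|_{\rm op}>\rho)\le2\cdot81^Te^{-D\rho^2/8}\le\Lambda^{-3}.\tag{4}$$

The function $a_j(x,G\varphi)$ has pure Hermite degree $j$ in $G$. The variance in the lemma is therefore $\sum_{j\ge1}\mathbb E_G|\mathbb E_xa_j(x,G\varphi)|^2$.

*Degree one.* Each coordinate of $a_1(x,Z)$ is the inner product of $Z$ with an $s\times T$ coefficient matrix. Let $b(x)\in\mathbb R^T$ range over the rows of all these matrices. The degree-one term equals $\sum_b|\mathbb E_x\varphi b|^2$. For a unit $u\in\mathbb R^d$,

$$(\mathbb E_xu^\top\varphi b)^2\le\mathbb E_x\big[w|\varphi^\top u|^2\big]\ \mathbb E_x\big[|b|^2/w\big].$$

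By (4), the first factor is at most $\rho^2\bar w+2\Lambda^{-2}\le2\rho^2\bar w$. By (3), $\sum_b|b|^2\le e^2\ell w^2$. So the degree-one term is at most $2e^2\rho^2\ell\bar w^2$.

*Higher degrees.* Let $x'$ be an independent copy of $x$, with frame $\varphi'$. By (F2), the remaining terms sum to at most

$$\mathbb E_{x,x'}\sum_{j\ge2}\|\varphi^\top\varphi'\|_{\rm op}^j\,\|a_j(x,\cdot)\|_{L^2}\|a_j(x',\cdot)\|_{L^2}.$$

If $\|\varphi^\top\varphi'\|_{\rm op}\le\rho$, use $\rho^j\le(\rho\ell)^2\ell^{-j}$, Cauchy–Schwarz and (3). The inner sum is then at most $e^2\rho^2\ell^2w(x)w(x')$. Otherwise it is at most $\Lambda^2$. By (4), the expectation is at most $e^2\rho^2\ell^2\bar w^2+1/\Lambda$.

Finally, $\rho^2\ell^2=72\beta_0$ and $1/\Lambda\le\beta_0$, which gives the claim. ∎

### B.2 Flatness of the Spectrum

**Lemma 2.** Fix $i\le N$, and let $G_1,\dots,G_i$ be independent and standard Gaussian. Let $v_1,\dots,v_m\in\mathbb R^{r\times T}$ be functions of $(x,z_1,\dots,z_i)$. Suppose that $A=\sum_kv_kv_k^\top$ satisfies $\operatorname{tr}A\le\Lambda$ and $\mathbb E_{x,G}A\preceq I_r$. For fixed weights, define

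$$\Psi:\mathbb R^{r\times d}\to\mathcal H,\qquad(\Psi B)(x)_k=\langle v_k\varphi_i^\top,B\rangle,\qquad Q=\Psi^*\Psi .$$

Then, with $\theta=48/D$,

$$\mathbb E_G\operatorname{tr}(Q-\theta I)_+\le C\beta r .$$

*Proof.* **Step 1: the matrix $M=\mathbb E_xA$ concentrates.** Let $M_j=\mathbb E[M\mid G_1,\dots,G_j]$. For fixed $x$ and $G_1,\dots,G_j$, the matrices $z_{j+1},\dots,z_i$ are independent and standard Gaussian. Hence $M_j=\mathbb E_xA_j(x,z_1,\dots,z_j)$, where $A_j$ is obtained from $A$ by integrating out those matrices. Note that $|A_j|\le\operatorname{tr}A_j\le\Lambda$.

Condition on $G_{<j}$ and apply Lemma 1 to $A_j$ and to $\operatorname{tr}A_j$. The weights for which $\varphi_j$ is not spread contribute at most $\Lambda^2\Lambda^{-3}\le\beta_0$ to each expected conditional variance. With $\mu_j=\mathbb E(1+\operatorname{tr}M_j)^2$, we obtain

$$\mathbb E|M_j-M_{j-1}|^2\le C\beta_0\mu_{j-1},\qquad\mu_j\le(1+C\beta_0)\mu_{j-1}.$$

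Since $\mu_0\le4r^2$ and $N\beta_0\le1$, every $\mu_j$ is at most $Cr^2$. Summing the martingale increments gives

$$\mathbb E|M-\mathbb EM|^2\le CN\beta_0r^2=C\beta r.\tag{5}$$

**Step 2: a bound for all $v$ at once.** Fix weights for which $\varphi=\varphi_i$ is spread. Let $\Pi$ be the projection onto the eigenvectors of $Q$ with eigenvalue above $\theta$. Define the $r\times r$ matrix $\bar\Pi\succeq0$ by

$$y^\top\bar\Pi y=\sum_{b=1}^d|\Pi(ye_b^\top)|^2,$$

so that $\operatorname{tr}\bar\Pi=\operatorname{tr}\Pi$. For $v\in\mathbb R^{r\times T}$, put

$$q_x(v)=|\Pi(v\varphi^\top)|^2,\qquad|v|_*^2=\operatorname{tr}\big(v^\top(\bar\Pi/D+\zeta I)v\big),\qquad\zeta=20rT\ell/D .$$

Fix $v$ with $|v|_*=1$. Then $q_x(v)=\langle\varphi,K\varphi\rangle$ for an operator $K\succeq0$ on $\mathbb R^{d\times T}$. It satisfies $\operatorname{tr}K=\operatorname{tr}(v^\top\bar\Pi v)\le D$ and $\|K\|_{\rm op}\le|v|^2\le1/\zeta$.

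Let $\lambda=\zeta D/4=5rT\ell$, and let $g$ be standard Gaussian in $\mathbb R^{d\times T}$. Spreadness gives

$$\mathbb E_xe^{\lambda q_x(v)}=\mathbb E_g\mathbb E_x\cosh\langle\sqrt{2\lambda}\,K^{1/2}g,\varphi\rangle\le\det(I-2\lambda K/D)^{-1/2}\le e^{2\lambda}.$$

The last step uses $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$. Thus $\mathbb P_x(q_x(v)>3)\le e^{-\lambda}$.

Apply (F4) to the seminorm $\sqrt{q_x}$. Outside a set of inputs of probability $5^{rT}e^{-\lambda}\le\Lambda^{-3}$, we have $q_x(v)\le12|v|_*^2$ for every $v$. In particular, $v$ may depend on $x$.

We also always have $q_x(v)\le|v|^2$. Split $v$ according to whether the eigenvalues of $\bar\Pi/D$ exceed 1, and use this trivial bound on the part where they do. For the same inputs, this gives

$$q_x(v)\le24\operatorname{tr}\big(v^\top(\Theta+\zeta I)v\big),$$

where $\Theta$ is $\bar\Pi/D$ with its eigenvalues capped at 1.

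**Step 3: conclusion.** Substitute $v=v_k$, sum over $k$ and average over $x$:

$$\operatorname{tr}(\Pi Q)=\mathbb E_x\sum_kq_x(v_k)\le24\operatorname{tr}(M\Theta)+24\zeta\operatorname{tr}M+\Lambda^{-2}.$$

We have $\mathbb EM\preceq I$ and $|\Theta|^2\le\operatorname{tr}\Theta\le\operatorname{tr}\Pi/D$. Hence

$$\operatorname{tr}(M\Theta)\le\operatorname{tr}\Theta+|\Theta|\,|M-\mathbb EM|\le\frac{2\operatorname{tr}\Pi}D+\frac14|M-\mathbb EM|^2 .$$

It follows that

$$\operatorname{tr}(Q-\theta I)_+=\operatorname{tr}(\Pi Q)-\theta\operatorname{tr}\Pi\le6|M-\mathbb EM|^2+24\zeta\operatorname{tr}M+\Lambda^{-2}.$$

The weights for which $\varphi_i$ is not spread have probability at most $\Lambda^{-3}$, and for them $\operatorname{tr}Q\le\Lambda$. Take expectations, and use (5), $\mathbb E\operatorname{tr}M\le r$ and $\zeta\le20\beta$. ∎

### B.3 The Erasure Schedule

**Lemma 3.** Let $\alpha>0$. Let $H(\Gamma)\succeq0$ be an $s\times s$ matrix that depends continuously on $0\preceq\Gamma\preceq I_s$ and is nondecreasing in the semidefinite order. Then there are a time $\tau<\infty$, a piecewise constant $R(t)\in\mathbb R^{s\times r}$, and a path

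$$\Gamma(t)=\Gamma(0)+\int_0^tR(u)R(u)^\top du$$

with $\Gamma(0)\succeq0$, $\operatorname{rank}\Gamma(0)<r$ and $\Gamma(\tau)=I$. Moreover, writing $R=R(t)$ and $H=H(\Gamma(t))$,

$$R^\top HR\preceq I_r,\qquad\|R\|_{\rm op}^2\le1/\alpha,\qquad r\le\operatorname{tr}(R^\top HR)+2\alpha|R|^2.\tag{6}$$

*Proof.* We build the path backwards from $I$. If the current matrix $\Gamma_*$ has rank below $r$, stop. Otherwise, use Gram–Schmidt to choose $R$ with columns in the range of $\Gamma_*$ such that

$$R^\top(H(\Gamma_*)+\alpha I)R=I_r .$$

Follow $\Gamma=\Gamma_*-tRR^\top$ until the rank drops or $\|H(\Gamma_*)-H(\Gamma)\|_{\rm op}$ reaches $\alpha$. This takes a positive finite time. Throughout the step, $\Gamma\succeq0$ and

$$H(\Gamma_*)-\alpha I\preceq H(\Gamma)\preceq H(\Gamma_*),$$

which gives (6).

The rank drops at most $s$ times. Every other step lowers $\operatorname{tr}H$ by at least $\alpha$. So the construction ends after finitely many steps, and we reverse time. ∎

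The path satisfies $\int_0^\tau|R|^2dt\le s$. The construction is explicit, so it is measurable in any parameter on which $H$ depends measurably.

### B.4 Optimality of LoRA Among All PEFT Methods

*Proof of Theorem 1.* Put $\alpha=\delta/(8Ns)$.

**Step 1: generating the task.** Take standard Gaussian matrices $\xi_1,\dots,\xi_N\in\mathbb R^{s\times d}$ and standard Brownian motions $B_1,\dots,B_N$ in $\mathbb R^{r\times d}$. All of these are independent of each other and of $G^0$. We construct $G_N,\dots,G_1$ in this order, with $G_i$ a function of $\xi_{\ge i}$ and $B_i$.

Suppose that $G_{>i}$ has been constructed, and condition on $\xi_{>i}$. For $0\preceq\Gamma\preceq I$, consider auxiliary weights in the first $i$ layers. The matrices $G_{<i}$ are standard Gaussian, and

$$G_i=\Gamma^{1/2}\tilde G+(I-\Gamma)^{1/2}\tilde G'$$

with $\tilde G,\tilde G'$ standard Gaussian. All these Gaussian matrices are fresh and independent. Define

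$$g_k=\mathbb E\big[\nabla_{G_i}f_G(x)_k\ \big|\ x,\ G_{<i},\ \Gamma^{1/2}\tilde G,\ \xi_{>i}\big],\qquad H_i(\Gamma)=\mathbb E\Big[\sum_{k=1}^mg_kg_k^\top\ \Big|\ \xi_{>i}\Big].$$

The function $H_i$ is nondecreasing. Indeed, for $\Gamma\preceq\Gamma'$, split $G_i$ into independent parts with column covariances $\Gamma$, $\Gamma'-\Gamma$ and $I-\Gamma'$, and apply Jensen's inequality.

It is also continuous. This is clear when the gradient is replaced by a bounded function that is continuous in $G_i$. The general case follows by approximation, since conditional expectation is a contraction in $L^2$.

Apply Lemma 3 to $H_i$. This gives $\tau_i,R_i,\Gamma_i$, all determined by $\xi_{>i}$. Define the actual weights by

$$G_i(t)=\Gamma_i(0)^{1/2}\xi_i+\int_0^tR_i\,dB_i,\qquad G_i=G_i(\tau_i).$$

Given $\xi_{>i}$ and $B_{>i}$, the matrix $G_i$ is standard Gaussian. Therefore $G$ has the law of a task. For the same reason, $G_{<i}$ is standard Gaussian and independent of $(\xi_{\ge i},B_{\ge i})$.

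Write

$$\xi=(\xi_1,\dots,\xi_N),\qquad\bar f=\mathbb E[f_G\mid\xi],\qquad\mathcal E=\mathbb E\|f_G-\bar f\|^2,\qquad\tau=\sum_i\tau_i .$$

**Step 2: LoRA has error at most $2\mathcal E$.** Let $P_i$ project onto the range of $\Gamma_i(0)$, and set

$$\hat G_i=G_i^0+P_i(G_i-G_i^0).$$

Each update has rank below $r$.

Given $\xi$, the $G_i$ are independent Gaussian matrices. The mean of $G_i$ has its columns in the range of $P_i$. Its column covariance $I-\Gamma_i(0)$ commutes with $P_i$ and is the identity on the kernel of $P_i$. So, given $\xi$, the part $(I-P_i)G_i$ is independent of $P_iG_i$ and has the law of $(I-P_i)G_i^0$.

Consequently $G$ and $\hat G$ are independent and identically distributed given $\mathcal G=\sigma(\xi,P_1G_1,\dots,P_NG_N)$. This yields

$$\mathrm{lora}(r)\le\mathbb E\|f_G-f_{\hat G}\|^2=2\,\mathbb E\big\|f_G-\mathbb E[f_G\mid\mathcal G]\big\|^2\le2\mathcal E.\tag{7}$$

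It remains to show that $\mathrm{peft}(p)$ is almost as large as $\mathcal E$.

**Step 3: martingale representation.** Condition on $\xi$, and reveal $B_1,\dots,B_N$ in this order. Applying (F3) to each output coordinate, for almost every $x$, gives

$$f_G-\bar f=\sum_i\int_0^{\tau_i}\Psi_{i,t}\,dB_i(t),\qquad(\Psi_{i,t}B)(x)_k=\langle R_i(t)^\top g_k,B\rangle .$$

Here $g_k$ is the gradient in $G_i$, averaged over the future of $B_i$ and over $B_{>i}$. This is the function defined in Step 1, with $\Gamma=\Gamma_i(t)$ and with $G_i(t)$ in place of $\Gamma^{1/2}\tilde G$. Given $\xi_{>i}$, its arguments have the same law as in that definition.

The Itô isometry therefore gives

$$\mathcal E=\sum_i\mathbb E\int_0^{\tau_i}\operatorname{tr}\big(R_i^\top H_i(\Gamma_i(t))R_i\big)\,dt .$$

By the last inequality in (6),

$$r\,\mathbb E\tau\le\mathcal E+2\alpha Ns=\mathcal E+\delta/4.\tag{8}$$

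**Step 4: most of the martingale is flat.** By (1), $f_G(x)$ is a function of $(x,z_{\le i},G_{>i})$. Its gradient in $G_i$ is its gradient in $z_i$ multiplied by $\varphi_i^\top$. Hence $g_k=J_k\varphi_i^\top$, where, given $\xi_{>i}$, the matrix $J_k\in\mathbb R^{s\times T}$ is a function of $(x,z_{<i},G_i(t)\varphi_i)$.

Put $|J|^2=\sum_k|J_k|^2$ and

$$v_k=R_i(t)^\top J_k\,\mathbf 1\{|J|^2\le\alpha\Lambda\}.$$

Let $\Psi'_{i,t}$ be the operator that Lemma 2 associates with these $v_k$. We apply that lemma conditionally on $\xi_{>i}$, representing $G_i(t)$ as $\Gamma_i(t)^{1/2}\tilde G$. Its two hypotheses on $A$ follow from the first two inequalities in (6).

Let $\Psi''_{i,t}$ be $\Psi'_{i,t}$ with its singular values capped at $\sqrt\theta$. Since $(\sigma-\sqrt\theta)_+^2\le(\sigma^2-\theta)_+$ for $\sigma\ge0$, Lemma 2 gives

$$\mathbb E\big[\|\Psi'_{i,t}-\Psi''_{i,t}\|_{\rm HS}^2\mid\xi_{>i}\big]\le C\beta r .$$

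For the truncated part, Jensen's inequality gives

$$\mathbb E\big[\|\Psi_{i,t}-\Psi'_{i,t}\|_{\rm HS}^2\mid\xi_{>i}\big]\le\frac{|R_i(t)|^2}{\alpha\Lambda}\,\mathbb E\big[|J|^4\mid\xi_{>i}\big]\le\frac{|R_i(t)|^2}{\alpha\Lambda}\,\mathbb E\big[|\nabla_Gf_G(x)|^4\mid\xi_{>i}\big].$$

After integrating in $t$, summing over $i$ and taking expectations, this is at most $NsL^4/(\alpha\Lambda)\le\delta/32$.

Write $f_G-\bar f=U+U'$, where $U=\sum_i\int\Psi''_{i,t}\,dB_i$. The Itô isometry and the last two bounds give

$$\mathbb E\|U'\|^2\le C\beta r\,\mathbb E\tau+\delta/16.\tag{9}$$

**Step 5: a small set of models cannot follow the martingale.** Let $\mathcal C\subset\mathcal H$ have at most $2^p$ elements. For $g\in\mathcal C$, put $y_g=g-\bar f$ and

$$Z_g=2\langle U,y_g\rangle-\tfrac12\|y_g\|^2 .$$

Expand the square and use $2\langle U',y_g\rangle-\frac12\|y_g\|^2\le2\|U'\|^2$. This gives

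$$\|f_G-g\|^2\ge\|f_G-\bar f\|^2-Z_g-2\|U'\|^2.\tag{10}$$

Given $\xi$, both $y_g$ and $\tau$ are fixed. The variable $\langle U,y_g\rangle$ is then the final value of a continuous martingale that starts at zero and has quadratic variation at most $\theta\tau\|y_g\|^2$.

If $\tau>0$, the exponential martingale with parameter $1/(2\theta\tau)$ shows that $\mathbb E[e^{Z_g/(4\theta\tau)}\mid\xi]\le1$. Summing over $g$ and applying Jensen's inequality,

$$\mathbb E\big[\max_gZ_g\mid\xi\big]\le4\theta\tau p\ln2 .$$

This also holds if $\tau=0$, since then $U=0$.

Combine this bound with (9) and (10), and recall that $\theta=48/D$. We get

$$\mathbb E\min_{g\in\mathcal C}\|f_G-g\|^2\ge\mathcal E-\gamma\,r\,\mathbb E\tau-\delta/8,\qquad\gamma=C\Big(\frac p{rD}+\beta\Big).$$

For $C_0$ large enough, (2) implies $\gamma\le\eta/3$. By (8),

$$\mathrm{peft}(p)\ge(1-\gamma)\mathcal E-\delta/2 .$$

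Together with (7), this gives

$$\mathrm{lora}(r)\le\frac{2\,\mathrm{peft}(p)+\delta}{1-\eta/3}\le(2+\eta)\,\mathrm{peft}(p)+2\delta .\qquad∎$$

### B.5 Intrinsic Dimension and Critical Rank

*Proof of Theorem 2.* Round each coordinate of $\Phi$ to a grid of spacing $\sqrt{\delta/q}/B$. This moves the model by at most $\sqrt\delta$ in $\mathcal H$, and the grid has at most $2^p$ points. Hence $\mathrm{peft}(p)\le2\varepsilon+2\delta$. Apply Theorem 1 with $\eta=1$. ∎

*Proof of Theorem 3.* Condition on the base model, the training inputs and the algorithm's seed, all of which are independent of $G$. The returned model $\hat f$ then takes at most $M^n$ values. So $\mathrm{peft}(p)\le\varepsilon$, and Theorem 1 gives $\mathrm{lora}(r)\le3\varepsilon+2\delta$.

Let $\tilde f$ be a rank-$r$ LoRA nearest to $\hat f$ in $\mathcal H$. By the triangle inequality,

$$\|\tilde f-f_G\|\le\inf_{\operatorname{rank}\Delta_i\le r}\|f_{G^0+\Delta}-f_G\|+2\|\hat f-f_G\| .$$

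The mean square of the right side is at most $2\,\mathrm{lora}(r)+8\varepsilon\le14\varepsilon+4\delta$. If the nearest point is not attained, a sufficiently close approximation costs at most one more $\delta$. ∎

### B.6 Sharpness

*Proof of Theorem 4.* In every example, $T=1$, $\varphi_i=x$ and $W_i=G_i$. We use the fact that a standard Gaussian can be quantized to mean squared error $1/100$ with a constant number of bits.

1. Let $x$ be uniform on the unit sphere, and let $f_G(x)=Gx/\sqrt s$. Then $\|f_G-f_{G'}\|^2=|G-G'|^2/(sd)$. The zero function has error 1, and quantizing each entry gives $\mathrm{peft}(Csd)\le1/10$. By the Eckart–Young theorem, a rank-$r$ update lowers $|G-G^0|^2$ by at most $r\|G-G^0\|_{\rm op}^2$. This has mean at most $Crd$, so $\mathrm{lora}(r)\ge2-Cr/s$.

2. Let $d=s^2$, and let $x$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Put $f_G(x)=Gx$ for $x\in\{\pm e_1,\dots,\pm e_s\}$, and $f_G(x)=0$ otherwise. The squared distance between two models is the squared Frobenius distance between their first $s\times s$ blocks, divided by $s^2$. The argument of part 1 applies to this block.

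3. Let $x$ be uniform on the unit sphere, and let $f_G(x)=Gx$ with $G$ diagonal. Quantizing the diagonal takes $Cd$ bits. By Cauchy–Schwarz, the $r$ largest squared entries of $G-G^0$ have expected sum at most $\sqrt{12rd}$. Hence $\mathrm{lora}(r)\ge2-\sqrt{12r/d}$.

4. Let $s=1$, and let $x$ be uniform on the unit sphere. Let $\chi$ clip to $[-b,b]$, with $b$ an absolute constant such that $\mathbb E(Z-\chi(Z))^2\le1/100$ for standard Gaussian $Z$. Put $f_G(x)=N^{-1/2}\sum_i\chi(G_ix)$.

   This model is within mean squared distance $1/100$ of the linear function $N^{-1/2}\sum_iG_ix$. Quantizing the $d$ coefficients of that function gives $\mathrm{peft}(Cd)\le1/10$.

   The root mean square distance between base and target is at least $0.9\sqrt2>1.27$. An update of total rank $k$ changes at most $k$ matrices, so it moves every output by at most $2bk/\sqrt N$. For $k\le\sqrt N/(8b)$, the error therefore remains at least 1. ∎
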